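\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Cq}{C^{\mathrm{qu}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Quantum Carriers Strictly Increase the Capacity of the Poisson-Repeat and Deletion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of classical messages over the Poisson-repeat channel (PRC) and the deletion channel when each input may be any pure state of a $q$-dimensional carrier, instead of one of $q$ orthogonal states. The inputs are not entangled, and the receiver may measure the carriers jointly. We prove that the capacity strictly increases for every $q\ge2$, every Poisson parameter $\lambda>0$ and every deletion probability $0<d<1$. For the PRC with fixed $q$, it increases by a factor bounded away from one uniformly in $\lambda$. For the binary deletion channel, the increase has exact order $d(1-d)$. The lower-bound constants in these two results are small, but the gain per received symbol is unbounded in $q$. Relative to $\ln q$, quantum carriers lose at most $3/2$ nats per received symbol, for all $d$ and all $\lambda\le4$. Orthogonal states lose at least $\ln\ln q+1-o(1)$ nats, both on the PRC and in the limit $d\to1$. The main tool is a quantum version of the genie-aided capacity bounds.
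\end{abstract}

\section{Introduction}
In the Poisson-repeat channel (PRC), every input symbol is replaced by a Poisson number of copies, and the receiver sees the concatenation of these copies. Mitzenmacher and Drinea \cite{MD} introduced it to bound the capacity of the deletion channel (DC) from below. Kazemi and Duman \cite{KD} point out that it also models imperfect single-photon sources. Indeed, a phase-randomized laser pulse contains a Poisson number of photons with a common polarization. Suppose that this polarization is horizontal or vertical, and that the receiver records the order of the photons but not their arrival times. The result is the binary PRC. An ideal single-photon source followed by loss gives the binary DC in the same way.

Neither capacity is known; see \cite{CR} for a survey. Fertonani and Duman \cite{FD} bounded the DC capacity from both sides by revealing the output lengths of input blocks to the receiver. This method was developed for the PRC in \cite{KD}, where it improves the upper bound of \cite{Cher} over a wide range of parameters. For the binary DC, the expansion at small deletion probability $d$ is given in \cite{KM}, and computer-assisted bounds now locate the capacity to within $0.01$ bits \cite{Pap}. For $d\ge0.65$, the capacity lies between $0.1185(1-d)$ and $(1-d)/4$ bits \cite{MD,Soy}. The capacities per received symbol of the two channels have the same high-deletion limit \cite{AD}.

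These works take the input symbols to be perfectly distinguishable. A photon, however, can be prepared in any polarization, so one may ask whether the capacities above are the true limits of such a link. When the arrival times are known, a lossy single-photon link is an erasure channel, and orthogonal states achieve its capacity \cite{BDS}. Nonorthogonal states can help on that channel at finite blocklength \cite{Wil26}, and they are needed to achieve the capacity of some other memoryless channels \cite{Fuchs}. Quantum deletions have been studied with the aim of protecting quantum information \cite{LTY,NH,Ouy}. We are not aware of an earlier result showing that they allow a classical rate above the capacity of the classical DC.

In this paper, we prove that signaling in a fixed orthogonal basis is suboptimal for the PRC and the DC at every nontrivial value of their parameters, provided that the receiver can measure jointly. The proof does not require knowing the classical capacity. It uses the fact that the two genie-aided bounds of \cite{FD,KD} differ only by the entropy of the output length. For a block with $\tau$ expected output symbols, this entropy is at most about $\frac12\ln\tau$. We send each block of a good classical code in a freshly chosen basis. The output of a good code is not locally uniform, so it reveals at least two real parameters of that basis to precision $\tau^{-1/2}$. By a principle familiar from universal coding \cite{CB,Hay}, each such parameter is worth $\frac12\ln\tau$ nats. The basis therefore earns more than the side information costs. With further arguments, we find the order of the gain for the binary DC with unentangled inputs, and show that the gain per received symbol can grow without bound with the alphabet size.

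Section II gives the model and the main results, and Section III extends the genie-aided bounds to quantum carriers. Section IV proves the strict increase in capacity. Small deletion probabilities and large alphabets are treated in Sections V and VI. Section VII evaluates the explicit bounds, and Section VIII concludes.

\section{Repeat Channels with Quantum Carriers}
Fix an alphabet $\{1,\dots,q\}$ with $q\ge2$. The $i$-th input symbol is repeated $R_i$ times, where the $R_i$ are independent and identically distributed (i.i.d.) with mean $\mu$. For the PRC, $R_i$ is Poisson with mean $\mu=\lambda>0$. For the DC, $R_i$ is Bernoulli with mean $\mu=p=1-d$, where $0<d<1$. We denote the capacities by $C_\lambda$ and $C(d)$, or by $C$ in statements about both channels. Information is measured in nats unless stated otherwise.

With quantum carriers, a codeword is a sequence $\psi=(\psi_1,\dots,\psi_n)$ of unit vectors in $\mathbb C^q$. The receiver obtains a system $B$ in the state
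\begin{equation}
\rho_\psi=\E\Big[\bigotimes_{i=1}^n \proj{\psi_i}^{\otimes R_i}\Big]
\quad\text{on}\quad \bigoplus_{m\ge0}(\mathbb C^q)^{\otimes m},
\end{equation}
and may perform any measurement on it. For example, the repetition pattern $(2,0,1)$ produces $\psi_1\otimes\psi_1\otimes\psi_3$. Let $\Cq$ be the supremum of the rates, per input carrier, at which classical messages can be sent with vanishing error probability. Using only the basis states $\ket1,\dots,\ket q$ gives back the classical channel, so $\Cq\ge C$.

\begin{theorem}\label{thm:prc}
For every $q\ge2$ there is a constant $c_q>0$ such that, for all $\lambda>0$,
\[
\Cq_\lambda\ge(1+c_q)\,C_\lambda>C_\lambda .
\]
\end{theorem}

\begin{theorem}\label{thm:dc}
For every $q\ge2$ and $0<d<1$, we have $\Cq(d)>C(d)$. For $q=2$, there are absolute constants $c,c'>0$ such that, for all $0<d<1$,
\[
c\,d(1-d)\le \Cq(d)-C(d)\le c'\,d(1-d).
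\]
\end{theorem}

\begin{theorem}\label{thm:large}
Let $q\ge2$. For the DC with any $d$, and for the PRC with $\lambda\le4$,
\[
\mu\left(\ln q-\tfrac32\right)\le \Cq\le\mu\ln q .
\]
Let $\omega_q>0$ solve $\omega e^{\omega+1}=q-1$, so that $\omega_q=\ln q-\ln\ln q-1+o(1)$ as $q\to\infty$. Then
\[
C_\lambda\le\lambda\,\omega_q\ \text{ for all }\lambda>0,
\qquad
\limsup_{d\to1}\frac{C(d)}{1-d}\le\omega_q .
\]
\end{theorem}

A gain is to be expected for large $\lambda$, since many copies of a state reveal more about it than one copy does. The substance of Theorem \ref{thm:prc} is that the gain holds for every $\lambda$ and that the ratio stays away from one as $\lambda\to0$. The DC makes no copies at all. It traces out a random set of carriers, and so it also accepts entangled inputs. Our lower bounds remain valid if these are allowed, but the upper bound in Theorem \ref{thm:dc} is proved only for the product inputs defined above.

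We write $S(\cdot)$ for von Neumann entropy and $h(\cdot)$ for binary entropy. The Holevo information of a random input $\Psi$ is $\chi(\Psi;B)=S(\E\rho_\Psi)-\E S(\rho_\Psi)$. We use its standard properties \cite{Wilde}: the chain rule, data processing, subadditivity over outputs that are in a product state given the input, and Holevo's bound on the information obtained by a measurement. The chain rule implies that, if $f$ takes at most $N$ values, then
\begin{equation}\label{eq:split}
\chi(\Psi;B)\le\ln N+\max_a\chi\big(\Psi;B\mid f(\Psi)=a\big).
\end{equation}
The same holds for classical mutual information.

\section{Genie-Aided Bounds on the Capacity}
Consider an input block of length $L$. Let $V$ be its output length, and put $\tau=\E V=L\mu$. The length $V$ is independent of the input, and its variance is at most $\tau$ for both channels. Hence \cite{CT}
\begin{equation}\label{eq:HV}
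H(V)\le \bar H(\tau):=\tfrac12\ln\big(2\pi e(\tau+\tfrac1{12})\big).
\end{equation}
For the classical channel, let $Y$ be the output word and $a_L=\max I(X^L;Y)$. It is known \cite{Dob,FD,KD} that
\begin{equation}\label{eq:classical}
a_L-H(V)\le LC\le a_L,\qquad C=\lim_L\frac{a_L}{L}=\inf_L\frac{a_L}L .
\end{equation}
We need the corresponding bounds for quantum carriers.

\begin{lemma}\label{lem:genie}
For every $L$ and every random input block $\Psi$ of length $L$,
\[
\chi(\Psi;B)-H(V)\le L\Cq\le\sup_{\Psi'}\chi(\Psi';B)\le\tau\ln q,
\]
where the supremum is over random input blocks of length $L$.
\end{lemma}

\begin{IEEEproof}
If the receiver is told the output length of each block, the output state of every codeword becomes a product over blocks. Fano's inequality, Holevo's bound and subadditivity give the second inequality. The third follows from $\chi(\Psi';B)=\chi(\Psi';B\mid V)\le\E V\ln q$.

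For the first inequality, let $\bar\rho_v$ be the average output state of a block given $V=v$. Put $s_1=\E S(\bar\rho_V)$ and $s_2=\E S(\rho_\Psi)$. Both are finite, and $\chi(\Psi;B)-H(V)=s_1-s_2$. Draw a codeword $x$ as $k$ independent copies of $\Psi$. Let $\rho_x$ be its output without side information, let $\bar\rho=\E\rho_x$, and fix $\epsilon>0$.

Diagonalize the output state of each block, using eigenvectors of definite length. Then $\rho_x$ is a mixture of concatenations of these eigenvectors, weighted by the products of the eigenvalues. Let $\Pi_x$ project onto the span of the terms of weight at least $e^{-k(s_2+\epsilon)}$. Its rank is at most $e^{k(s_2+\epsilon)}$. By the law of large numbers, $\E\Tr\rho_x\Pi_x\to1$ as $k\to\infty$.

Next, $\bar\rho=\E[\bar\rho_{V_1}\otimes\dots\otimes\bar\rho_{V_k}]$. Remove from each of these product states its eigenvalues above $e^{-k(s_1-\epsilon)}$. By the law of large numbers, this removes average trace $o(1)$. The remaining part of $\bar\rho$ has operator norm at most $e^{-k(s_1-\epsilon)}$. Let $\Pi$ be the spectral projector of $\bar\rho$ for eigenvalues at most $e^{-k(s_1-2\epsilon)}$. The rank of $I-\Pi$ is at most $e^{k(s_1-2\epsilon)}$, so $\Tr\bar\rho(I-\Pi)\le e^{-k\epsilon}+o(1)$.

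Put $T_x=\Pi\Pi_x\Pi$. The gentle measurement inequality $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{\Tr\rho(I-\Pi)}$ gives $\E\Tr\rho_xT_x\to1$. Also, $\Tr\bar\rho\, T_x\le e^{-k(s_1-s_2-3\epsilon)}$. By the Hayashi--Nagaoka inequality \cite{HN}, a code with $M$ independently drawn codewords can be decoded with expected error probability at most
\[
2\,\E\Tr\rho_x(I-T_x)+4M\,\E\Tr\bar\rho\, T_x .
\]
Thus every rate below $(s_1-s_2)/L$ is achievable.
\end{IEEEproof}

As a first application, put all $L$ carriers in the same uniformly random state. Given $V=v$, the output is pure, and its average is maximally mixed on the symmetric subspace of $(\mathbb C^q)^{\otimes v}$. Therefore
\begin{equation}\label{eq:sym}
L\Cq\ge\E\ln\binom{V+q-1}{V}-H(V).
\end{equation}

\section{Lower Bounds with a Random Choice of Basis}
\subsection{Information Carried by the Basis}
We first define a statistic that measures the local nonuniformity of a word $y$. Put $e_a=\proj a-I/q$. For a finite set $\Omega$ of nonnegative integers containing $0$, let
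\[
\Theta_\Omega(y)=\sum_{j=1}^{|y|-\max\Omega}\ \bigotimes_{s\in\Omega}e_{y_{j+s}} .
\]
In this section, $\|\cdot\|$ is the Euclidean norm for vectors and the Hilbert--Schmidt norm for matrices and their tensor products.

\begin{lemma}\label{lem:basis}
For all $q$, $\Omega$ and $\gamma>0$ there is a number $\tau_0$, independent of the channel and its parameter, with the following property. Suppose that $\tau\ge\tau_0$ and that a classical input $X^L$ satisfies
\begin{equation}\label{eq:hyp}
I(X^L;Y)\ge LC-\ln2,\qquad P\big(\|\Theta_\Omega(Y)\|\ge\gamma\tau\big)\ge\tfrac78 .
\end{equation}
Then $\Cq\ge C+1/L$.
\end{lemma}

\begin{IEEEproof}
Let $U$ be a Haar-distributed unitary on $\mathbb C^q$, independent of $X^L$, and send $\Psi=(U\ket{X_1},\dots,U\ket{X_L})$. Given $U$, this is the classical channel in a rotated basis. By the chain rule,
\begin{equation}\label{eq:chain}
\chi(\Psi;B)=\chi(U;B)+I(X^L;Y).
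\end{equation}
We bound $\chi(U;B)$ from below by describing a measurement.

Fix an informationally complete measurement on $\mathbb C^q$ with finitely many outcomes. Its outcomes can be labeled by traceless Hermitian matrices so that, on any state $\sigma$, the mean outcome is $\sigma-I/q$. Let $b$ bound the norms of the labels. Measure the output length and then every carrier, obtaining $Z_1,Z_2,\dots$. Put $k=|\Omega|$ and
\[
M=\sum_{j=1}^{V-\max\Omega}\ \bigotimes_{s\in\Omega}Z_{j+s}.
\]
Given $(Y,U)$, the $Z_j$ are independent with means $Ue_{Y_j}U^\dagger$. Hence $M$ has conditional mean $\Theta^U=U^{\otimes k}\Theta_\Omega(Y)(U^\dagger)^{\otimes k}$. Each summand shares a carrier with at most $k^2$ summands, so $\E\|M-\Theta^U\|^2\le k^2b^{2k}\tau$. Put $\beta^2=8k^2b^{2k}\tau$. By Markov's inequality and \eqref{eq:hyp}, the event
\[
\mathcal E=\big\{\|\Theta^U\|\ge\gamma\tau,\ \|M-\Theta^U\|\le\beta\big\}
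\]
has probability at least $3/4$. We take $\tau$ large enough that $\beta\le\gamma\tau/2$.

Expand $M=\sum_r N_r\otimes F_r$, where $(F_r)$ is a fixed orthonormal basis of the Hermitian matrices on the last $k-1$ factors. Let $N$ be a coefficient of largest norm; for $k=1$, take $N=M$. Then $N$ is a traceless Hermitian matrix determined by $M$, and $\|N\|\ge\|M\|/q^{k-1}$. On $\mathcal E$, its largest and smallest eigenvalues therefore differ by at least $\|N\|/\sqrt q\ge\gamma\tau/(2q^k)$. Let $v_+$ and $v_-$ be unit eigenvectors for these two eigenvalues.

The corresponding coefficient of $\Theta^U$ is a real linear combination of the matrices $Ue_aU^\dagger$. It thus has $U\ket1$ as an eigenvector, with some real eigenvalue $\xi$. On $\mathcal E$, it follows that $\|(N-\xi I)U\ket1\|\le\beta$. One of the two extreme eigenvalues of $N$ is at distance at least $\gamma\tau/(4q^k)$ from $\xi$. Hence $\mathcal E$ implies
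\begin{equation}\label{eq:event}
\min_\pm|\langle v_\pm|U|1\rangle|^2\le\frac{16q^{2k}\beta^2}{\gamma^2\tau^2}=\frac\kappa\tau,
\end{equation}
where $\kappa$ depends only on $q$, $\Omega$ and $\gamma$.

The event \eqref{eq:event} depends only on $(U,M)$. For a fixed unit vector $v$ and $0\le t\le1$, we have $P(|\langle v|U|1\rangle|^2\le t)=1-(1-t)^{q-1}\le qt$. So the event would have probability at most $2q\kappa/\tau$ if $U$ and $M$ were independent. Holevo's bound and data processing for divergence give, for $\tau\ge2q\kappa$,
\[
\chi(U;B)\ge I(U;M)\ge\tfrac34\ln\frac{\tau}{2q\kappa}-\ln2 .
\]
Combining this with Lemma \ref{lem:genie}, \eqref{eq:HV}, \eqref{eq:hyp} and \eqref{eq:chain}, we obtain
\[
L(\Cq-C)\ge\tfrac34\ln\frac{\tau}{2q\kappa}-2\ln2-\bar H(\tau).
\]
The right-hand side tends to infinity with $\tau$.
\end{IEEEproof}

\subsection{Equal Neighbors in the Output}
To apply Lemma \ref{lem:basis}, we must show that good classical inputs have locally nonuniform outputs. Let $A(y)$ be the number of indices $j$ with $y_j=y_{j+1}$. We write $H(Y|x)$ and $\E_x$ for entropy and expectation under a fixed input word $x$. In formulas that cover both channels, we put $p=0$ and $d=1$ for the PRC.

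\begin{lemma}\label{lem:coll}
For both channels and every word $x$ of length $L$,
\[
H(Y|x)\ge-\tau\ln\frac{p\tau+2d\,\E_xA+1}{(1+d)\tau}\ge-\tau\ln\frac{\E_xA+p\tau+1}{\tau}.
\]
\end{lemma}

\begin{IEEEproof}
The second inequality is immediate. For the first, we begin with the DC. Let $f_i(a)$ be the probability that some symbol after position $i$ survives and that the first such symbol is $a$. Then $f_L=0$ and $f_{i-1}(a)=p\,\mathbf 1\{x_i=a\}+d f_i(a)$. Hence
\[
\|f_{i-1}\|^2=p^2+2pd\,f_i(x_i)+d^2\|f_i\|^2 .
\]
We sum over $1\le i\le L$ and use $\E_xA=p\sum_{i=1}^Lf_i(x_i)$. This gives $(1-d^2)\sum_{i=1}^L\|f_i\|^2\le p\tau+2d\,\E_xA$. With $z_i=\|f_i\|^2+d^{2(L-i)}$, it follows that
\begin{equation}\label{eq:z}
p\sum_{i=1}^Lz_i\le\frac{p\tau+2d\,\E_xA+1}{1+d}.
\end{equation}

Pad $Y$ with end marks and expand $H(Y|x)$ by the chain rule. As in the usual lower bound on the entropy of a hidden Markov process \cite{CT}, condition each term also on the positions of the earlier survivors. If the latest survivor is at position $i$, the next output is $a$ with probability $f_i(a)$ and an end mark with probability $d^{L-i}$. Its entropy is at least its collision entropy $-\ln z_i$. Position $i$ survives with probability $p$, so $H(Y|x)\ge-p\sum_i\ln z_i$. Jensen's inequality and \eqref{eq:z} finish the proof for the DC.

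For the PRC, repeat every symbol of $x$ exactly $k$ times and apply the DC with $p=\lambda/k$. As $k\to\infty$, the output probabilities converge to those of the PRC. They are at most $e^{\lambda L}$ times their limits, because $P(\mathrm{Bin}(k,\lambda/k)=r)\le\lambda^r/r!$. By dominated convergence, $H(Y|x)$ and $\E_xA$ converge as well.
\end{IEEEproof}

\begin{lemma}\label{lem:uniform}
For all $q$, $\gamma>0$ and $\mu_1<\infty$ there is a constant $c>0$ such that, for both channels, $\Cq\ge C+c\mu$ whenever $\mu\le\mu_1$, $C\ge4\gamma\mu$ and $qp\le\gamma$.
\end{lemma}

\begin{IEEEproof}
Put $\Gamma(y)=qA(y)-|y|$ and $\mathcal G=\{x:\E_x\Gamma\ge2\gamma\tau\}$. For $x\notin\mathcal G$, Lemma \ref{lem:coll} and $\ln t\le t-1$ give
\[
\tau\ln q-H(Y|x)\le\E_x\Gamma+qp\tau+q\le3\gamma\tau+q .
\]
Every input has $H(Y)\le H(V)+\tau\ln q$. So an input supported outside $\mathcal G$ has mutual information at most $\bar H(\tau)+3\gamma\tau+q$. For large $\tau$ this is less than $a_L-\ln2$, because $a_L\ge LC\ge4\gamma\tau$. Apply \eqref{eq:split} to an input that attains $a_L$. It follows that some input $X^L$ supported on $\mathcal G$ has $I(X^L;Y)\ge a_L-\ln2\ge LC-\ln2$.

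Inserting one symbol into a word changes $A$ by at most $1$, and hence $\Gamma$ by at most $q+1$. The Efron--Stein inequality, applied to $R_1,\dots,R_L$, gives $\operatorname{Var}_x\Gamma\le(q+1)^2\tau$. Thus, for large $\tau$ and every $x\in\mathcal G$, we have $\Gamma(Y)\ge\gamma\tau$ with probability at least $7/8$.

The linear functional $F\otimes F'\mapsto\Tr FF'$ has norm $q$, and $\Tr e_ae_{a'}=\mathbf 1\{a=a'\}-1/q$. Its value on $\Theta_{\{0,1\}}(y)$ is therefore at least $\Gamma(y)/q$, and so $\|\Theta_{\{0,1\}}(y)\|\ge\Gamma(y)/q^2$. Consequently, Lemma \ref{lem:basis} applies, with $\gamma/q^2$ in place of $\gamma$, whenever $\tau\ge\tau_1$ for some $\tau_1=\tau_1(q,\gamma)$. Taking $L=\lceil\tau_1/\mu\rceil$ gives $\Cq-C\ge\mu/(\tau_1+\mu_1)$.
\end{IEEEproof}

\subsection{Lower Bound for the PRC}
\begin{IEEEproof}[Proof of Theorem \ref{thm:prc}]
Take $L=1$ in \eqref{eq:sym}. The binomial coefficient is at least $V+1$, and $\E\ln(V+1)\ge-\ln\E\frac1{V+1}\ge\ln\lambda$. Hence $\Cq_\lambda\ge\ln\lambda-\bar H(\lambda)$. There is thus a number $\lambda_1=\lambda_1(q)$ such that $\Cq_\lambda\ge2\ln q\ge2C_\lambda$ for $\lambda\ge\lambda_1$.

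The capacity $C_\lambda$ is nondecreasing in $\lambda$, since the receiver can delete output symbols at random. Also $C_\lambda\ge C_{k\lambda}/k$, since the sender can repeat each symbol $k$ times. By \cite{MD}, $C_{1.79}>0$, so $C_2>0$. Taking $k=\lceil2/\lambda\rceil$ gives $C_\lambda\ge\lambda C_2/(2+\lambda)>0$. Lemma \ref{lem:uniform}, with $4\gamma=C_2/(2+\lambda_1)$, now yields $\Cq_\lambda\ge C_\lambda+c\lambda$ for all $\lambda\le\lambda_1$. Since $C_\lambda\le\lambda\ln q$, the theorem follows.
\end{IEEEproof}

\subsection{Lower Bound for the DC}
The bound of \cite{MD} implies $C(d)\ge0.08(1-d)$ nats. Lemma \ref{lem:uniform} with $\gamma=0.02$ therefore gives a constant $c=c(q)>0$ such that
\begin{equation}\label{eq:highd}
\Cq(d)-C(d)\ge c(1-d)\qquad\text{for }1-d\le0.02/q .
\end{equation}
For the other values of $d$, we let $\Omega$ depend on $d$.

For a stationary input law $P$, write $I_L(P)=I(X^L;Y)$. Revealing a block boundary shows that this sequence is subadditive, so
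\[
\mathcal I(P):=\lim_L I_L(P)/L=\inf_LI_L(P)/L .
\]
As an infimum of continuous functions, $\mathcal I$ is upper semicontinuous in the weak topology. It is also affine, because $I_L$ of a mixture of two laws is within $\ln2$ of the corresponding average. Its supremum is $C$ by Dobrushin's theorem \cite{Dob}, \cite[Theorem 3]{CR}. By Bauer's maximum principle, the supremum is attained at an extreme point of the set of stationary laws. Hence there is an ergodic law $P^*$ with
\begin{equation}\label{eq:Pstar}
I_L(P^*)\ge LC\qquad\text{for all }L .
\end{equation}

We need to know that $P^*$ is not the i.i.d.\ uniform law $P_0$. For the binary DC, this is known when $d$ is near $0$ \cite{KM} or near $1$ \cite{DSV}. We prove it for all $d$ and $q$. The proof locates input windows in the output, an idea also used in trace reconstruction \cite{HPP}.

\begin{lemma}\label{lem:notiid}
For the DC with any $q\ge2$ and $0<d<1$, we have $\mathcal I(P_0)<C$.
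\end{lemma}

\begin{IEEEproof}
Suppose that $\mathcal I(P_0)=C$, and recall that $C>0$. The function $x\mapsto H(Y|x)$ is subadditive under concatenation. Let $g(n)=H(Y|X^n)$ under $P_0$, and let $\Phi=\lim g(n)/n$. Under $P_0$ the output is uniform given its length, so $C=p\ln q-\Phi$. Moreover $\E A\le\tau/2$, so Lemma \ref{lem:coll} and Jensen's inequality give $\Phi\ge p\ln(1+d)>0$.

\emph{Step 1: $g(n)\le n\Phi+o(\ln n)$.} Send $k$ uniform blocks of length $n$, with output lengths $V_1,\dots,V_k$. Then
\[
kg(n)=g(kn)+\sum_{j=1}^kH(V_j\mid V_1,\dots,V_{j-1},X,Y).
\]
In the $j$-th term, the conditioning allows us to strip off the first $j-1$ blocks. The last term is zero. After dividing by $k$ and letting $k\to\infty$, it suffices to show that $H(V_1|X,Y)=o(\ln n)$, uniformly in $k\ge2$.

Put $w=\lceil(4/C)\ln n\rceil$. For an input word $x$ of length $w$ with output $Z$, and a word $z$ of length at most $w$, define
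\[
\imath(x;z)=\ln\Big(q^{|z|}\,P\big(Z=z\,\big|\,x,\ |Z|=|z|\big)\Big).
\]
Say that $z$ \emph{matches} $x$ if $\imath(x;z)\ge wC/2$. The empty word never matches. We have $\imath\le w\ln q$, and for a uniform input $\E\,\imath=I_w(P_0)\ge wC$. So a uniform input is matched by its own output with probability at least $\pi_0=C/(2\ln q)$. On the other hand, an independent uniform word of any fixed length has $\E e^{\imath}=1$. It therefore matches with probability at most $e^{-wC/2}\le n^{-2}$.

Fix $J$, and split the first $Jw$ symbols of the second block into $J$ windows of length $w$. Let $\hat V$ be the least $v\in\{0,\dots,2n\}$ such that some substring $Y_{v+1}\cdots Y_{v+r}$ with $1\le r\le w$ matches a window. Put $\hat V=0$ if there is none. Such a $v$ exists with probability at least $1-(1-\pi_0)^J$.

Given the deletion pattern, a substring that contains no symbol from the windows is uniform and independent of them. The probability that such a substring produces a match is at most $J(2n+1)wn^{-2}=o(1)$. Every other substring has $|v-V_1|\le Jw$. Therefore
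\[
H(V_1|X,Y)\le\ln2+\ln(2Jw+1)+\big((1-\pi_0)^J+o(1)\big)\ln(n+1).
\]
Since $J$ is arbitrary, Step 1 follows.

\emph{Step 2: a better input.} Put $\delta=\Phi/(2\ln q)$. By Step 1, there is a constant $K$ such that $g(n)\le n\Phi+\delta\ln(1+n)+K$ for all $n\ge0$. Take $N$ uniform blocks of length $\ell$. Overwrite each of them by the constant word $1^\ell$, independently with probability $\eta=q^{-\ell}$. Call the resulting input $X'$ and its output $Y'$.

The divergence of one block from the uniform law is at most its chi-square divergence, which is $\eta^2(q^\ell-1)\le\eta$. By data processing,
\[
H(Y')\ge Np\ell\ln q-N\eta .
\]
If $t-1$ blocks are overwritten, they separate $t$ uniform segments, of lengths $n_1,\dots,n_t\ge0$. Each constant block has output entropy at most $\ln(1+\ell)$. By concavity,
\[
\E\sum_{i=1}^t\ln(1+n_i)\le\E\big[t\ln(1+N\ell/t)\big]\le(N\eta+1)\ln(1+\ell q^\ell).
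\]
Since $\ln(1+\ell q^\ell)\le\ell\ln q+\ln(1+\ell)$, subadditivity gives
\[
\limsup_{N\to\infty}\frac{H(Y'|X')}N\le(1-\eta)\ell\Phi+\eta\Big(\frac{\ell\Phi}2+(1+\delta)\ln(1+\ell)+K\Big).
\]
Combining the two entropy bounds, we obtain
\[
\liminf_{N\to\infty}\frac{I(X';Y')}N\ge\ell C+\eta\Big(\frac{\ell\Phi}2-(1+\delta)\ln(1+\ell)-K-1\Big).
\]
For large $\ell$ this exceeds $\ell C$, which contradicts \eqref{eq:classical}.
\end{IEEEproof}

\begin{lemma}\label{lem:mid}
For every $q\ge2$, the difference $\Cq(d)-C(d)$ is bounded below by a positive constant on each compact subset of $(0,1)$.
\end{lemma}

\begin{IEEEproof}
Fix $d$, and let $X$ have law $P^*$. By Lemma \ref{lem:notiid}, $P^*\ne P_0$. Expanding $\bigotimes_i\proj{X_i}=\bigotimes_i(e_{X_i}+I/q)$ shows that, for some $k\ge1$, the tensors
\[
m(g)=\E\big[e_{X_0}\otimes e_{X_{g_1}}\otimes\dots\otimes e_{X_{g_1+\dots+g_{k-1}}}\big],\qquad g_1,\dots,g_{k-1}\ge1,
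\]
are not all zero.

Let $\Omega=\{0,j_1,\dots,j_1+\dots+j_{k-1}\}$, where each $j_i\ge1$. The input distance from one survivor to the $j$-th survivor after it is negative binomial. The input and the i.i.d.\ deletion pattern are jointly ergodic. By the ergodic theorem, as $L\to\infty$,
\[
\frac{\Theta_\Omega(Y)}\tau\longrightarrow\theta_\Omega:=\sum_gm(g)\prod_{i=1}^{k-1}\binom{g_i-1}{j_i-1}p^{j_i}d^{g_i-j_i}\qquad\text{almost surely}.
\]
For $k=1$, the limit is $\E e_{X_0}\ne0$. For $k>1$, consider $F(z)=\sum_gm(g)\prod_iz_i^{g_i-1}$. Its coefficients are bounded, so it is analytic on the open unit polydisc, and it is not identically zero. Up to a positive factor, $\theta_\Omega$ is the partial derivative of $F$ of order $(j_1-1,\dots,j_{k-1}-1)$ at $(d,\dots,d)$. Hence $\theta_\Omega\ne0$ for some $\Omega$.

With this $\Omega$ and $\gamma=\|\theta_\Omega\|/2$, both conditions in \eqref{eq:hyp} hold for all large $L$, the first by \eqref{eq:Pstar}. The proof of Lemma \ref{lem:basis} then gives a random block $\Psi$ with $(\chi(\Psi;B)-H(V))/L>C(d)$. For this fixed $\Psi$, the left-hand side is continuous in $d$. The right-hand side is upper semicontinuous by \eqref{eq:classical}. The gap is therefore bounded away from zero in a neighborhood of $d$, and compactness completes the proof.
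\end{IEEEproof}

\section{Bounds for Small Deletion Probabilities}
In this section, $q=2$ and the alphabet is $\{0,1\}$. Kanoria and Montanari \cite{KM} proved that, as $d\to0$,
\begin{equation}\label{eq:KM}
C(d)=\ln2+d\ln d-(1+\ln2-\alpha)d+o(d),\qquad\alpha=\sum_{l\ge1}2^{-l-1}\,l\ln l .
\end{equation}
We show that quantum carriers improve the linear term and leave the term $d\ln d$ unchanged.

Given a block $\psi_1,\dots,\psi_m$, let $v_i$ be the product state left after deleting carrier $i$. The Gram matrix $G$ of these states has unit diagonal, and
\begin{equation}\label{eq:gram}
G_{ij}=\prod_{k=i}^{j-1}\langle\psi_{k+1}|\psi_k\rangle\qquad(i<j).
\end{equation}
The output after one uniformly placed deletion is $\frac1m\sum_i\proj{v_i}$. It has the same nonzero eigenvalues as $G/m$.

\subsection{Lower Bound by Superposing Run Boundaries}
A carrier in the state $\ket\pm=(\ket0\pm\ket1)/\sqrt2$, placed between a run of zeros and a run of ones, puts their boundary in a superposition of two positions. Deletions on its two sides then produce overlapping states, which can lower the output entropy.

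\begin{lemma}\label{lem:smalllow}
For $q=2$, $\liminf_{d\to0}\big(\Cq(d)-C(d)\big)/d\ge0.18\cdot2^{-10}$.
\end{lemma}

\begin{IEEEproof}
In a word $x\in\{0,1\}^L$, mark the middle symbol $b$ of every occurrence of
\[
1\;0000\;b\;1111\;0,\qquad b\in\{0,1\}.
\]
Send a marked $0$ as $\ket+$ and a marked $1$ as $\ket-$. Send all other symbols as basis states.

An occurrence is an interior run of zeros followed by an interior run of ones, with lengths $(5,4)$ or $(4,5)$. Distinct occurrences involve distinct runs. Flipping a marked bit exchanges these two pairs of lengths and changes no other run, so it preserves the set of marked positions. The words thus fall into subcubes in which the marked bits are free. On the span of each subcube, our encoding is a change of orthonormal basis. Hence the $2^L$ transmitted states form an orthonormal basis.

Choose $x$ uniformly. The average input is maximally mixed, and so is the average output given its length. Lemma \ref{lem:genie} gives
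\[
L\Cq(d)\ge(1-d)L\ln2-\E S(\rho_x).
\]
Fix $L$ and let $d\to0$. We have $H(V)=Ld(1-\ln(Ld))+o(d)$. With no deletion, the output is pure. Exactly one deletion occurs with probability $Ld+O(d^2)$, and it leaves entropy $\ln L-\frac1L\Tr G\ln G$. Two or more deletions contribute $O(d^2)$. Therefore
\begin{equation}\label{eq:first}
\Cq(d)\ge\ln2+d\ln d-\Big(1+\ln2-\frac{\E\Tr G\ln G}L\Big)d+o(d).
\end{equation}

By \eqref{eq:gram}, $G$ splits into diagonal blocks wherever two neighboring carriers are orthogonal. An unmodified run of length $l$ contributes $l\ln l$ to $\Tr G\ln G$. For the nine inner carriers of an occurrence, and for either sign, the nonzero eigenvalues are those of
\[
\begin{pmatrix}4&\sqrt2&2\\ \sqrt2&1&\sqrt2\\ 2&\sqrt2&4\end{pmatrix},
\]
namely $2$ and $\nu_\pm=(7\pm\sqrt{41})/2$. Compared with sending basis states, each occurrence increases $\Tr G\ln G$ by
\[
\Delta=2\ln2+\nu_+\ln\nu_++\nu_-\ln\nu_--5\ln5-4\ln4>13.774-13.593>0.18 .
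\]
The expected number of occurrences is $(L-10)2^{-10}$, and runs of length $l$ have limiting density $2^{-l-1}$. So $\E\Tr G\ln G/L\to\alpha+2^{-10}\Delta$ as $L\to\infty$. Comparing \eqref{eq:first} with \eqref{eq:KM} proves the lemma.
\end{IEEEproof}

\subsection{Upper Bound with Additional Side Information}
We first treat a single deletion. As in Levenshtein's bound for classical codes \cite{Lev}, we separate the inputs that have many distinguishable outputs from a small exceptional class.

\begin{lemma}\label{lem:single}
There is an absolute constant $K$ with the following property. If one uniformly chosen carrier is deleted from a random product state $\Psi$ of $m\ge1$ qubits, then $\chi(\Psi;B)\le m\ln2-\ln m+K$.
\end{lemma}

\begin{IEEEproof}
Put $u_k=|\langle\psi_k|\psi_{k+1}\rangle|^2$ for $1\le k<m$. Let $r$ range over the powers of two with $r\ge2^{10}$. For each $r$, divide the indices $k$ into consecutive groups of size $r$, ignoring an incomplete last group. Call a group \emph{flat} if the sum of $1-u_k$ over it is at most $r/100$. Call $\psi$ \emph{regular} if, for every $r$, it has fewer than $m/r^3$ flat groups of size $r$.

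Suppose that $\psi$ is regular. If $2r\le j-i<4r$, the product \eqref{eq:gram} includes the first group of size $r$ that starts at or after $i$. Thus $|G_{ij}|^2\le e^{-r/100}$ unless that group is flat. Each group plays this role for at most $r$ values of $i$. The sum of $|G_{ij}|^2$ over these pairs is therefore at most $2r(me^{-r/100}+m/r^2)$. Summing over $r$, and adding the $O(m)$ pairs with $|j-i|<2^{11}$, gives $\Tr G^2=O(m)$. The output entropy is at least $-\ln\Tr[(G/m)^2]\ge\ln m-O(1)$. Hence any ensemble of regular inputs has
\[
\chi\le m\ln2-\ln m+O(1).
\]

Label an irregular input by a size $r<m$ and by $t=\lceil m/r^3\rceil$ of its flat groups of that size. The odd indices $k$ in these groups specify $tr/2$ disjoint pairs of qubits. Pair $k$ has weight $(1-u_k)/2$ on the singlet state, and the average of these weights is at most $1/100$. A two-qubit state with singlet weight $s$ has entropy at most $h(s)+\ln3$, and $h(0.01)+\ln3<\ln4-0.2$. By subadditivity and concavity, the average input state given the label has entropy at most $m\ln2-0.1\,tr$. By data processing, this also bounds the Holevo information of the output given the label.

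For a given $r$, the number of labels is at most $(em/(rt))^t\le(er^2)^t\le e^{0.05\,tr}$. Also, $tr\ge\max(r,m/r^2)\ge m^{1/3}$. Applying \eqref{eq:split} twice, we find that any ensemble of irregular inputs has
\[
\chi\le\ln m+m\ln2-0.05\,m^{1/3}\le m\ln2-\ln m+O(1).
\]
One more application of \eqref{eq:split} combines the two classes.
\end{IEEEproof}

\begin{lemma}\label{lem:smallup}
For $q=2$ and $0<d<1$, $\Cq(d)\le\ln2+d\ln d+(K+3\ln2)d$, with $K$ as in Lemma \ref{lem:single}.
\end{lemma}

\begin{IEEEproof}
Choose $L=2^J$ with $1/(2d)<L\le1/d$. Starting from a block of length $L$, repeatedly halve every piece that contains two or more deletions. Reveal the final pieces and the number of deletions in each. This side information is independent of the input. Given it, each deletion is uniformly placed in its piece, independently of the others. By subadditivity and Lemma \ref{lem:single},
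\[
\chi(\Psi;B)\le L\ln2-\E\sum_{i\text{ deleted}}(\ln m_i-K),
\]
where $m_i$ is the size of the piece that contains $i$.

Condition on $i$ being deleted. For $1\le j\le J$, the event $m_i<2^j$ requires another deletion in the dyadic interval of size $2^j$ containing $i$. This has probability at most $2^jd$. Hence $\E\log_2(L/m_i)\le\sum_{j=1}^J2^jd\le2$, and so $\E\ln m_i\ge\ln(1/d)-3\ln2$. The upper bound in Lemma \ref{lem:genie} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:dc}]
The strict inequality follows from Lemma \ref{lem:mid}. For $q=2$, the lower bound follows from Lemma \ref{lem:smalllow} near $d=0$, from \eqref{eq:highd} near $d=1$, and from Lemma \ref{lem:mid} in between. The upper bound follows from Lemma \ref{lem:smallup} and \eqref{eq:KM} near $d=0$, and from $\Cq(d)\le(1-d)\ln2$ elsewhere.
\end{IEEEproof}

\section{Bounds for Large Alphabets}
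Repeating an input protects it against deletions. For classical symbols this is expensive, because $v$ copies of a symbol carry only $\ln q$ nats. In contrast, $v$ copies of a uniformly random state have Holevo information at least $v\ln q-\ln v!$. This difference is the source of Theorem \ref{thm:large}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:large}]
The bound $\Cq\le\mu\ln q$ is part of Lemma \ref{lem:genie}. For the lower bound, take $L=\lceil2/\mu\rceil$. Since $\mu\le4$, we have $2\le\tau\le4$.

Let $V'$ be Poisson with mean $\tau$. A binomial variable is smaller in the convex order than a Poisson variable of the same mean, and $v\mapsto\ln v!$ is convex. So, for both channels,
\[
\E\ln V!\le\E\ln V'!=H(V')+\tau\ln\tau-\tau\le\bar H(\tau)+\tau\ln\tau-\tau .
\]
Using $\binom{v+q-1}{v}\ge q^v/v!$ in \eqref{eq:sym}, we obtain
\[
L\Cq\ge\tau\left(\ln q-\tfrac32\right)-\phi(\tau),\qquad\phi(\tau)=2\bar H(\tau)+\tau\ln\tau-\tfrac52\tau .
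\]
On $[2,4]$, we have $\phi''(\tau)=1/\tau-(\tau+\frac1{12})^{-2}>0$. Since $\phi(2)<-0.04$ and $\phi(4)<-0.2$, the function $\phi$ is negative on this interval. This proves the lower bound.

For the classical bounds, take any input $X^L$ and put $r=\E A/\tau\in[0,1)$. Describe $Y$ by its length, its first symbol, and a Markov model that repeats the previous symbol with probability $r$ and otherwise chooses uniformly among the others. This gives
\[
H(Y)\le H(V)+\ln q+\tau\big(h(r)+(1-r)\ln(q-1)\big).
\]
Lemma \ref{lem:coll} and Jensen's inequality give $H(Y|X^L)\ge-\tau\ln(r+p+1/\tau)$. Define
\[
F(\epsilon)=\max_{0\le r\le1}\big\{h(r)+(1-r)\ln(q-1)+\ln(r+\epsilon)\big\}.
\]
The exponential of the expression in braces is jointly continuous, so $F$ is continuous on $[0,\infty)$. Letting $L\to\infty$ yields $C\le\mu F(p)$, where $p=0$ for the PRC.

It remains to show that $F(0)\le\omega_q$. For $\epsilon=0$, the endpoints $r=0$ and $r=1$ give $-\infty$ and $0$. For $0<r<1$, put $z=r/(1-r)$. The expression in braces then equals
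\[
\frac{\ln((q-1)z)}{1+z}=\frac{1+\omega_q+\ln(\omega_qz)}{1+z}\le\omega_q,
\]
since $1+\ln t\le t$.
\end{IEEEproof}

\section{Numerical Results}
Table \ref{tab} evaluates Theorem \ref{thm:large} in bits per received symbol. Lower bounds are rounded down and upper bounds are rounded up. The entries apply to the PRC with any $\lambda\le4$, and to the DC in the limit $d\to1$. The quantum lower bound exceeds the classical upper bound for every $q\ge24$, because $\ln q-\frac32>\sqrt e$ implies $\ln q-\frac32>\omega_q$. For $q=256$, the gain is already more than one bit per received symbol.

\begin{table}[h]
\centering
\caption{Bounds in bits per received symbol.}
\label{tab}
\begin{tabular}{rccc}
\toprule
$q$ & Classical, at most & Quantum carriers, at least & Gain, at least\\
\midrule
$32$ & $2.64$ & $2.83$ & $0.19$\\
$256$ & $4.82$ & $5.83$ & $1.01$\\
$1024$ & $6.41$ & $7.83$ & $1.42$\\
$65536$ & $11.56$ & $13.83$ & $2.27$\\
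\bottomrule
\end{tabular}
\end{table}

For $q=2$, our proofs establish the existence of the gain and, for the DC, its order. They give only very small lower-bound constants, which we have not tried to optimize.

\section{Conclusion}
We compared classical symbols with unentangled quantum carriers on the PRC and the DC, allowing the receiver to measure jointly. Quantum carriers give a strictly larger capacity for every alphabet size $q\ge2$, every $\lambda>0$ and every $0<d<1$. On the binary DC, the gain has order $d(1-d)$. For large alphabets, quantum carriers keep the loss per received symbol bounded, on the DC and on the PRC with $\lambda\le4$. The classical loss grows at least like $\ln\ln q$ on the PRC and in the high-deletion limit. On the DC, the whole gain is due to the missing arrival times, since it vanishes when the deleted positions are revealed.

It remains open how large the gain is for qubits, whether entangled inputs increase it further on the DC, and whether any of it survives on the DC when the carriers must be measured one at a time.

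\begin{thebibliography}{99}
\bibitem{MD} M. Mitzenmacher and E. Drinea, ``A simple lower bound for the capacity of the deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 10, 2006.
\bibitem{KD} M. Kazemi and T. M. Duman, ``Capacity bounds for the Poisson-repeat channel,'' arXiv:2410.02342, 2024.
\bibitem{CR} M. Cheraghchi and J. Ribeiro, ``An overview of capacity results for synchronization channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 6, 2021; arXiv:1910.07199.
\bibitem{FD} D. Fertonani and T. M. Duman, ``Novel bounds on the capacity of the binary deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 6, 2010.
\bibitem{Cher} M. Cheraghchi, ``Capacity upper bounds for deletion-type channels,'' \emph{J. ACM}, vol. 66, no. 2, 2019.
\bibitem{KM} Y. Kanoria and A. Montanari, ``Optimal coding for the binary deletion channel with small deletion probability,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 10, 2013.
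\bibitem{Pap} D. Papailiopoulos, ``Binary deletion channel capacity to within one hundredth of a bit,'' arXiv:2609.19412, 2026.
\bibitem{Soy} \"O. Soysal, ``A new upper bound on the binary deletion channel capacity,'' arXiv:2609.13351, 2026.
\bibitem{AD} A. Aghajan and T. M. Duman, ``Lower bounds on deletion channel capacity in the high-deletion regime via channel composition,'' arXiv:2611.36585, 2026.
\bibitem{BDS} C. H. Bennett, D. P. DiVincenzo, and J. A. Smolin, ``Capacities of quantum erasure channels,'' \emph{Phys. Rev. Lett.}, vol. 78, 1997.
\bibitem{Wil26} M. M. Wilde, ``Finite-blocklength classical communication over the quantum erasure channel with and without classical feedback,'' arXiv:2610.00440, 2026.
\bibitem{Fuchs} C. A. Fuchs, ``Nonorthogonal quantum states maximize classical information capacity,'' \emph{Phys. Rev. Lett.}, vol. 79, 1997.
\bibitem{LTY} J. Leahy, D. Touchette, and P. Yao, ``Quantum insertion-deletion channels,'' arXiv:1901.00984, 2019.
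\bibitem{NH} A. Nakayama and M. Hagiwara, ``The first quantum error-correcting code for single deletion errors,'' \emph{IEICE Commun. Express}, vol. 9, no. 4, 2020.
\bibitem{Ouy} Y. Ouyang, ``Permutation-invariant quantum coding for quantum deletion channels,'' in \emph{Proc. IEEE ISIT}, 2021.
\bibitem{CB} B. S. Clarke and A. R. Barron, ``Information-theoretic asymptotics of Bayes methods,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, no. 3, 1990.
\bibitem{Hay} M. Hayashi, ``Universal approximation of multi-copy states and universal quantum lossless data compression,'' \emph{Commun. Math. Phys.}, vol. 293, 2010.
\bibitem{Wilde} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed. Cambridge Univ. Press, 2017.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{Dob} R. L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Probl. Inf. Transm.}, vol. 3, no. 4, 1967.
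\bibitem{HN} M. Hayashi and H. Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 7, 2003.
\bibitem{DSV} M. Drmota, W. Szpankowski, and K. Viswanathan, ``Mutual information for a deletion channel,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{HPP} N. Holden, R. Pemantle, and Y. Peres, ``Subpolynomial trace reconstruction for random strings and arbitrary deletion probability,'' in \emph{Proc. COLT}, 2018.
\bibitem{Lev} V. I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Soviet Physics Doklady}, vol. 10, no. 8, 1966.
\end{thebibliography}

\end{document}
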